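# INVARIANT CONVEXITY: A FINITE TEST AT ISOLATED ANALYTIC MINIMA, AND UNDECIDABILITY IN GENERAL

Claude

*Autonomous unpublished manuscript*

> Invex functions were named after the functions that become convex in suitable coordinates. A necessary and sufficient condition of finite order is obtained for a smooth function to be convex, in some smooth coordinates or for some smooth Riemannian metric, near a critical point $0$ at which $|f'(x)|\ge c|x|^\nu$. This covers every isolated minimum of an analytic function. Polynomial coordinates of degree at most $\nu+2$, or a polynomial metric of degree at most $\nu+1$, always suffice. For coercive polynomials with rational coefficients, both global questions are consequently decidable. At minima that are not isolated, the question for coordinates contains the local solvability of every linear Pfaffian system with polynomial coefficients. It is undecidable already for locally invex quartics in a fixed number of variables.

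## 1. Introduction

A differentiable function $f$ on $\mathbb R^n$ is *invex*, with kernel $\eta$, when

$$f(x)-f(u)\ge f'(u)\eta(x,u)\quad\text{for all }x,u.\tag{1}$$

Hanson [13] proved that a Kuhn–Tucker point of the problem

$$\text{Minimize } f_0(x)\ \text{ subject to }\ f_i(x)\le0\quad(i=1,\dots,m)\tag{2}$$

is a minimum if the $f_i$ share a kernel. Craven [6] supplied the name, short for "invariant convex". If $f=h\circ\phi$, with $h$ convex and $\phi$ a change of variables, then (1) holds with $\eta=\phi'(u)^{-1}(\phi(x)-\phi(u))$. Invexity turned out to be much weaker than this: it says only that every stationary point is a global minimum [3], [7]. The present paper concerns the property that the name describes.

Call $f$ *convexifiable at $u$* if $f=h\circ\phi$ near $u$, with $h$ convex and $\phi$ a local diffeomorphism. Call it *geodesically convexifiable at $u$* if it is convex along the geodesics of some Riemannian metric near $u$. For the *global* versions, $\phi$ must map $\mathbb R^n$ diffeomorphically onto an open convex set, and the metric must be complete. Maps and metrics are $C^\infty$ unless another class is named.

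Craven's Theorem 2 considers kernels $\eta(u+v,u)=v+\frac12Q[v,v]+o(|v|^2)$. For invexity in a neighbourhood at $u$, it is necessary that $f''(u)-f'(u)Q$ be positive semidefinite, and sufficient that it be positive definite. Let $Q$ now depend on the point, and write

$$H_Qf(x)=f''(x)-f'(x)Q(x).\tag{3}$$

Then $f$ is convexifiable at $u$ exactly when $H_Qf\ge0$ near $u$ for a field of the form $Q_\phi=(\phi')^{-1}\phi''$. It is geodesically convexifiable exactly when this holds for the Christoffel symbols $Q$ of a metric. In both cases $Q$ ranges over an infinite-dimensional family. The Taylor series of $Q$ cannot simply be truncated, because the inequality is only semidefinite. So the gap between Craven's two conditions is the central difficulty.

Convexifiable problems are now studied under the name *hidden convexity* [10]. Vishnoi [18] points out the difficulty of showing that no convexifying metric exists, and Wang and Ye [19] give criteria which show that such metrics are rare. Boumal, Criscitiello and Rebjock [5] prove that smooth, globally Polyak–Łojasiewicz functions on $\mathbb R^n$ are geodesically convexifiable, and determine when they are quadratic in global coordinates. Those functions grow quadratically away from their minima. For degenerate isolated minima there are normal forms under homeomorphisms [12], but these need not be smooth at the minimum. Ordinary convexity of a polynomial is decidable by Tarski's theorem, although NP-hard for quartics [1]. That argument does not apply to a quantifier over all diffeomorphisms.

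Section 2 closes the gap at isolated minima. One explicit change of variables turns the semidefinite inequality into a definite one away from the critical set (Lemma 1). This gives a necessary and sufficient test of finite order whenever $|f'(x)|\ge c|x|^\nu$ (Theorem 2). It also gives an algorithm for global hidden convexity of coercive polynomials (Theorem 3). Section 3 shows that, for coordinates, no such test exists once the minimum is not isolated (Theorems 4 and 5).

Constrained minima reduce to unconstrained ones under the usual regularity assumptions.

**THEOREM 1.** *Let the functions in* (2) *be $C^\infty$. Let $u$ be a Kuhn–Tucker point at which the active constraints have independent gradients and positive multipliers, and let $M$ be the manifold on which those constraints vanish. There are local coordinates at $u$ in which the feasible set is convex, and $f_0$ is convex on it, if and only if $f_0|_M$ is convexifiable at $u$.*

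Proof. Choose coordinates $(y,z)$ in which the $y_i$ are the active constraints. Then $f_0=g(z)-\sum\mu_i(y,z)y_i$, where $g=f_0|_M$ and $\mu_i(u)>0$. Replacing $y_i$ by $\mu_iy_i$ proves sufficiency.

Conversely, work in convexifying coordinates, and let $\pi$ be a linear projection onto $T_uM$. Then $(y,\pi)$ is a coordinate system in which $\partial f_0/\partial y_i<0$ near $u$. Hence $f_0(w)\ge f_0(\hat w)$ for feasible $w$ near $u$, where $\hat w\in M$ and $\pi\hat w=\pi w$. Apply this to convex combinations $w$ of two points of $M$. It shows that $g$ is convex in the chart $\pi|_M$. □

## 2. Conditions necessary and sufficient at an isolated minimum

**LEMMA 1.** *Let $f$ and $Q$ be $C^\infty$, with $H_Qf\ge0$ near $0$. Put*

$$\psi(x)=x+|x|^2\nabla f(x).$$

*Then $H_Q(f\circ\psi)(x)\ge|\nabla f(x)|^2I$ for all sufficiently small $x$.*

Proof. Fix a unit vector $\xi$, and write

$$y=\psi(x),\quad \zeta=\psi'(x)\xi,\quad \gamma=|\nabla f(x)|,\quad h=H_Qf(y)[\zeta,\zeta]\ge0.$$

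Put $\beta=\gamma+\sqrt h$ and $e=|y-x|+|\zeta-\xi|$. All estimates are uniform in $\xi$. Since

$$\psi'(x)w=w+2(x\cdot w)\nabla f(x)+|x|^2f''(x)w,$$

we have

$$\nabla f(y)=\nabla f(x)+O(|x|^2\gamma),\qquad e=O\big(|x|\gamma+|x|^2|f''(x)\xi|\big).\tag{4}$$

The matrix $H_Qf(y)$ is bounded and positive semidefinite, so $H_Qf(y)\zeta=O(\sqrt h)$. A nonnegative function $F$ with bounded $C^2$ norm on a ball satisfies $|\nabla F|\le C\sqrt F$ on the concentric ball of half the radius. This is Glaeser's inequality [11]; it follows by expanding $F(z-t\nabla F(z))\ge0$ with $t$ small and fixed. Apply it to $F(z)=H_Qf(z)[\zeta,\zeta]$ at $z=y$. Since $f'(y)=O(\gamma)$, the two estimates give

$$f''(y)\zeta=O(\beta),\qquad f'''(y)[\zeta,\zeta,\cdot]-f''(y)Q(y)[\zeta,\zeta]=O(\beta).\tag{5}$$

The first of these yields $f''(x)\xi=O(\beta+e)$. With (4) it follows, for small $x$, that $f''(x)\xi=O(\beta)$ and $e=O(|x|\beta)$. Thus (5) also holds with $x,\xi$ in place of $y,\zeta$.

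Write $Q_\xi=Q(x)[\xi,\xi]$. By the chain rule,

$$H_Q(f\circ\psi)(x)[\xi,\xi]=h+f'(y)R,\qquad R=\psi''(x)[\xi,\xi]-\psi'(x)Q_\xi+Q(y)[\zeta,\zeta].$$

With the derivatives of $f$ taken at $x$,

$$R=2\nabla f+4(x\cdot\xi)f''\xi+|x|^2\big(f'''[\xi,\xi,\cdot]-f''Q_\xi\big)-2(x\cdot Q_\xi)\nabla f+\big(Q(y)[\zeta,\zeta]-Q_\xi\big).$$

Every term after the first is $O(|x|\beta)$. Therefore

$$h+f'(y)R=h+2\gamma^2+O\big(|x|\gamma(\gamma+\sqrt h)\big)\ge\gamma^2$$

when $x$ is small. □

One could gain definiteness more cheaply by subtracting $\nabla f\otimes I$ from $Q$. The result, however, would generally come neither from coordinates nor from a metric. A change of variables preserves both kinds of field.

**THEOREM 2.** *Let $f$ be $C^\infty$ near $0$, with $f'(0)=0$ and*

$$|f'(x)|\ge c|x|^\nu\quad\text{near }0,\tag{6}$$

*for some $c>0$ and some integer $\nu\ge1$. Let $T$ be the Taylor polynomial of $f$ of degree $2\nu+2$, and consider the condition*

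$$H_QT(x)\ge c'|x|^{2\nu}I\quad\text{for some }c'>0\text{ and all small }x.\tag{7}$$

(i) *$f$ is convexifiable at $0$ if and only if* (7) *holds with $Q=Q_\phi$ for a polynomial map $\phi$ of degree at most $\nu+2$ with $\phi'(0)$ invertible. In that case $f=h\circ\phi$ near $0$, with $h$ convex.*

(ii) *$f$ is geodesically convexifiable at $0$ if and only if* (7) *holds for the Christoffel symbols of a metric whose coefficients are polynomials of degree at most $\nu+1$. In that case $f$ is convex near $0$ for this metric.*

Proof. For any smooth $Q$,

$$H_Qf-H_QT=O(|x|^{2\nu+1}).\tag{8}$$

So (7) implies $H_Qf\ge0$ near $0$, which proves sufficiency in both parts.

Conversely, suppose that $H_Qf\ge0$ near $0$, where $Q$ comes from a chart $\phi$ or from a metric. Let $\psi$ be as in Lemma 1. Let $\tilde Q$ come from the chart $\phi\circ\psi^{-1}$, or from the metric pushed forward by $\psi$, respectively. Then

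$$H_{\tilde Q}f(\psi(x))[\psi'(x)\xi,\psi'(x)\xi]=H_Q(f\circ\psi)(x)[\xi,\xi].$$

Since $\psi'(0)=I$, Lemma 1 and (4) give $H_{\tilde Q}f\ge\frac12|f'|^2I$ near $0$.

Replace the new chart by its Taylor polynomial of degree $\nu+2$, or the new metric by its Taylor polynomial of degree $\nu+1$. This changes $\tilde Q$ by $O(|x|^{\nu+1})$, which is $o(|f'|)$ by (6). By (3), it changes $H_{\tilde Q}f$ by $o(|f'|^2)$. The truncated field $Q^*$ therefore satisfies

$$H_{Q^*}f\ge\tfrac14|f'|^2I\ge\tfrac14c^2|x|^{2\nu}I.$$

Now (8) gives (7). □

By Łojasiewicz's inequality [16], an analytic function satisfies (6) at every isolated critical point, and in particular at every strict local minimum. Theorems 1 and 2 thus give a finite test for strict local minima of analytic problems (2), under the regularity assumptions of Theorem 1. For $\nu=1$ the test reduces to $f''(0)>0$.

Condition (6) is familiar from the theory of sufficiency of jets [15]. It does not make $f$ smoothly equivalent to a Taylor polynomial, since it holds for perturbations of $(x_1^2+x_2^2)^2$, which is not finitely determined. What is finitely determined here is convexifiability.

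For fixed $n$ and $\nu$, the conditions in (i) and (ii) are first-order statements about finitely many real numbers. By the Tarski–Seidenberg theorem [4], each amounts to a finite Boolean combination of polynomial inequalities in the coefficients of $T$, and these can be computed.

Recall that $f$ is *coercive* if $f(x)\to\infty$ as $|x|\to\infty$.

**THEOREM 3.** *A coercive polynomial $f$ on $\mathbb R^n$ is globally convexifiable if and only if it has exactly one critical point and passes test* (i) *of Theorem 2 there. The diffeomorphism can then be taken onto $\mathbb R^n$. The same equivalence holds for global geodesic convexifiability, with test* (ii). *Both properties are decidable for coercive polynomials with rational coefficients.*

Proof. Either global property implies that $f$ is invex; for a complete metric, join any two points by a geodesic. So the critical set is the compact algebraic set $C$ of minimizers. Flowing down the gradient shows that every sublevel set above the minimum value is contractible. Their intersection $C$ is triangulable, and so, by continuity of Čech cohomology, has the homology of a point. A compact real algebraic set of dimension $k$ has $H_k(C;\mathbb Z/2)\ne0$ [4, §11.3]. Hence $C$ is a point, and Theorem 2 applies there.

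Conversely, let $0$ be the only critical point, with $f(0)=0$, and suppose the test is passed. In some local chart, $f$ is then convex for a metric $\mathsf m$ with $\mathsf m(0)=I$. In case (i), $\mathsf m$ is Euclidean.

Cut off $\mathsf m-I$ at a small radius $\rho$. This gives a complete metric $\tilde{\mathsf m}$ on $\mathbb R^n$, equal to $\mathsf m$ near $0$ and Euclidean for $|x|\ge\rho$. Its Christoffel symbols are bounded independently of $\rho$. For small $\rho$, therefore, $|x|^2$ has positive definite $\tilde{\mathsf m}$-Hessian everywhere. In this chart put

$$g=\vartheta f+\Lambda\kappa(|x|^2).$$

Here $\vartheta$ is a cutoff, equal to $1$ for $|x|\le2\rho_1$, and supported where $\tilde{\mathsf m}=\mathsf m$ and $f$ is convex. The function $\kappa$ is smooth and convex, vanishes on $[0,\rho_1^2]$, and has positive derivative beyond that interval. For large $\Lambda$, the function $g$ is coercive and $\tilde{\mathsf m}$-convex. It agrees with $f$ near $0$. Since $0$ is an isolated minimizer of the convex function $g$, it is the only critical point.

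It remains to match the level sets by flows, as in [5] and [12]. For small $c>0$, the chart identifies $\{f<2c\}$ with $\{g<2c\}$. By a partition of unity, choose vector fields $X,Y$ away from the critical points, with $Xg=Yf=1$, which correspond below level $3c/2$. Coercivity makes their flows complete in forward time. Matching the trajectories that start on level $c$ extends the identification to a diffeomorphism $\Phi$ of $\mathbb R^n$ with $f\circ\Phi=g$. Take $\phi=\Phi^{-1}$ in case (i), and push $\tilde{\mathsf m}$ forward by $\Phi$ in case (ii).

For the algorithm, use Tarski's procedure to decide whether there is exactly one critical point. If there is, test (6) there for $\nu=1,2,\dots$ until it holds. Then decide the condition of Theorem 2. □

No claim is made that this algorithm is efficient.

## 3. Minima which are not isolated

Consider a linear Pfaffian system, with polynomial coefficients, for unknown functions $u_1,\dots,u_I$ of $x\in\mathbb R^l$:

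$$\sum_i\theta_{ji}(x)\,du_i=\sum_k\zeta_{jk}(x)\,dx_k\qquad(j=1,\dots,J).\tag{9}$$

A Lipschitz solution is required to satisfy (9) almost everywhere. Say that $f$ is *quasiconvex in $C^1$ coordinates at $0$* if $f\circ\Phi$ has convex sublevel sets, for some $C^1$ diffeomorphism $\Phi$ of a ball onto a neighbourhood of $0$.

**THEOREM 4.** *For each system* (9) *there is a quartic polynomial $f$, which has a local minimum at $0$ and is invex near $0$, with the following properties.*

(i) *$f$ is convexifiable at $0$ by a $C^\infty$ (respectively, analytic) map if and only if* (9) *has a $C^\infty$ (respectively, analytic) solution near $0$.*

(ii) *If $f$ is quasiconvex in $C^1$ coordinates at $0$, then* (9) *has a Lipschitz solution near $0$.*

The construction uses a family of convex forms in $s\in\mathbb R^N$ with prescribed flat points. Each flat point imposes one differential equation on a convexifying chart. Subscripts $x$ and $s$ denote derivatives.

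**LEMMA 2.** *Let $p_j,v_j:\mathbb R^l\to\mathbb R^N$ $(j=1,\dots,m)$ be polynomial maps with $p_j\cdot v_j\equiv0$ and $v_j(0)\ne0$. Suppose that the vectors $s_j=p_j(0)$ are nonzero and pairwise nonparallel. Then there is a polynomial $q(x,s)$, homogeneous of even degree $d\ge4$ in $s$, such that for all $x$ in some ball about $0$,*

$$q_s(x,s_j)=\mu_j(x)p_j(x)\ \text{ with }\mu_j(x)\ne0,\qquad q_{ss}(x,s_j)v_j(x)=0,\tag{10}$$

*and, for $|s|=1$ and some $c>0$,*

$$q_{ss}(x,s)[\sigma,\sigma]\ge c\min_jE_j,\qquad E_j=\operatorname{dist}(s,\mathbb Rs_j)^2|\sigma|^2+\operatorname{dist}(\sigma,\mathbb Rv_j(x))^2.\tag{11}$$

*If the data have rational coefficients, so does $q$.*

Proof. Let $D_j(s)=\operatorname{dist}(s,\mathbb Rs_j)^2$, and let $\Delta_j$ be the Gram determinant of $s,s_j,v_j(x)$. For a small rational $\delta>0$ put

$$A_j=\frac{(p_j(x)\cdot s)^2}{|s_j|^2}+\delta\Delta_j,\qquad b_j=A_j^2+\delta^2D_j^2 .$$

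For small $x$, $A_j$ is a positive semidefinite quadratic form in $s$ with kernel $\mathbb Rv_j(x)$. Hence $A_j+D_j$ is positive definite, and $b_j>0$ for $s\ne0$. At $x=0$ and $|s|=1$ we have $b_j\le1-D_j/2$ if $\delta$ is small enough, and $b_j=1$ on $\mathbb Rs_j$.

Define functions homogeneous of degree zero by

$$\chi_0=|s|^{-4m}\prod_iD_i^2,\qquad \chi_j=1-\Bigg(1-\frac{b_j(x,s_j)^{m-1}}{b_j(x,s)^{m-1}}\prod_{i\ne j}\frac{D_i(s)^2}{D_i(s_j)^2}\Bigg)^4 .$$

On $\mathbb Rs_j\setminus\{0\}$, the function $1-\chi_j$ vanishes to fourth order, and so do all $\chi_i$ with $i\ne j$, including $\chi_0$.

On the unit sphere let $U_j=\{D_j\le\beta\}$. Here $\beta$ is rational, and so small that $A_j>\frac12$ and $\chi_j>\frac12$ on $U_j$ at $x=0$. Put $b_0=(1-\beta/4)|s|^4$. Choose $\beta'<\beta$ so that, at $x=0$, $b_j>b_0$ on $\{D_j\le\beta'\}$. Let $U_0$ be the part of the sphere where all $D_j\ge\beta'$.

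By compactness, these strict inequalities persist for $x$ in a ball, and there is $\kappa<1$ with

$$b_j\le\kappa\max_{0\le i\le m}b_i\quad\text{outside }U_j\qquad(j=0,\dots,m).\tag{12}$$

For $k\ge4m$, the function

$$q=\sum_{j=0}^mb_j^k\chi_j$$

is a polynomial, homogeneous of degree $d=4k$ in $s$. Its first and second derivatives in $s$ at $s_j$ are those of $A_j^{2k}$. This gives (10).

It remains to prove (11) for large $k$. Primes denote derivatives in $s$, and constants are independent of $k$. Let $E=\min_jE_j$. A positive semidefinite quadratic form $A$ satisfies $(A^2)''(s)[\sigma,\sigma]\ge4A(s)A(\sigma)$. So on $U_j$, for $j\ge1$,

$$b_j''[\sigma,\sigma]\ge2A_j(\sigma)+4\delta^2D_j(s)D_j(\sigma)\ge cE_j.$$

Multiplying $b_j$ by $\chi_j^{1/k}$ changes its Hessian there by $O(D_j/k)$. Similarly, on $U_0$ we have $b_0''\ge cI$, and multiplication by $\chi_0^{1/k}$ changes this by $O(1/k)$. Taking $k$th powers gives, for large $k$,

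$$(b_j^k\chi_j)''[\sigma,\sigma]\ge ck\,b_j^kE\quad\text{on }U_j\qquad(j=0,\dots,m).$$

Outside $U_j$, the function $\chi_j$ and its first two derivatives are $O(\min_iD_i)$. By (12),

$$\big|(b_j^k\chi_j)''[\sigma,\sigma]\big|\le Ck^2\kappa^k\big(\max_ib_i\big)^kE\quad\text{outside }U_j.$$

At each point of the sphere, (12) shows that the point lies in $U_j$ for the index $j$ with the largest $b_j$. Summing the two estimates proves (11) for large $k$. □

By Euler's identity and (11), $q>0$ for $s\ne0$. The null vectors of $q_{ss}$, at points $s\neq0$, form exactly the lines $\mathbb Rv_j(x)$.

The next lemma refines the usual device of introducing a variable for each monomial.

**LEMMA 3.** *For each polynomial $F(z)$ there are a polynomial $\hat F(z,w)$ of degree four and an analytic local diffeomorphism $(z,w)\mapsto(z,r)$, fixing $0$, such that $\hat F=F(z)+|r|^2$. If $F$ has rational coefficients and depends polynomially on a parameter $\varepsilon\in[-1,1]$, the same can be arranged for $\hat F$.*

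Proof. Let $D\ge2$ bound the degree of $F$. Introduce a variable $w_\gamma$ for each multi-index with $2\le|\gamma|\le D$, and put $w_0=1$, $w_{e_i}=z_i$. For each such $\gamma$ choose $i$ with $\gamma_i>0$, and put $\varrho_\gamma=w_\gamma-z_iw_{\gamma-e_i}$. Then $(z,\varrho)$ is a coordinate system.

By induction, $w_\gamma-z^\gamma$ is a linear combination of the components of $\varrho$, whose coefficients are polynomials in $z$ of degree at most $D$. So every polynomial $P(z)$ of degree at most $D$ can be written as $L_P-\sum a_\gamma(z)\varrho_\gamma$, with $L_P$ affine in $(z,w)$ and $\deg a_\gamma\le D$. Apply this to $F$, and then to its coefficients $a_\gamma$. The result is

$$L_F-\sum_\gamma L_{a_\gamma}\varrho_\gamma=F(z)-\varrho^Tb(z)\varrho,$$

with $b$ a symmetric polynomial matrix. The left side is at most cubic. Add $\Lambda|\varrho|^2$, with $\Lambda$ a large integer, to obtain $\hat F$. Then take $r=(\Lambda I-b(z))^{1/2}\varrho$. □

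Proof of Theorem 4. *Construction.* Index the coordinates of $\mathbb R^N$ by $0,\dagger,1,\dots,I,1^*,\dots,l^*$. Regard $p_j$ as a row vector. For an $N\times N$ matrix $\omega$ of 1-forms, consider the equations

$$(dp_j+p_j\omega)v_j=0\qquad(j=1,\dots,m).\tag{13}$$

Choose pairs $(p,v)$ of three kinds.

(a) For each basis vector $e_i$, take $v=e_i$ together with $N-1$ constant vectors $p$ spanning $e_i^\perp$. These equations say that $\omega$ is diagonal. Call its entries $\omega_i$.

(b) For each $k\le l$, take $p=(1+x_k)e_0+e_{k^*}$ and $v=e_0-(1+x_k)e_{k^*}$. This says that $(1+x_k)(\omega_{k^*}-\omega_0)=dx_k$.

(c) A relation $\sum\vartheta_i(x)\omega_i=0$, with $\sum\vartheta_i=0$ and $\vartheta(0)\ne0$, is imposed by a constant $p$ with nonzero entries and the vector $v=(\vartheta_i/p_i)_i$. Impose in this way the relation $\omega_\dagger-\omega_0=0$ and, for each $j$,

$$(\omega_\dagger-\omega_0)+\sum_i\theta_{ji}(\omega_i-\omega_0)-\sum_k\zeta_{jk}(1+x_k)(\omega_{k^*}-\omega_0)=0.$$

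The vectors $p(0)$ can be chosen rational and pairwise nonparallel. Then (13) says precisely that $\omega$ is diagonal, that $\omega_\dagger=\omega_0$ and $\omega_{k^*}-\omega_0=d\log(1+x_k)$, and that the forms $\omega_i-\omega_0$ satisfy (9) in place of the $du_i$.

Let $q$ be given by Lemma 2, and let $f=\hat q$ be given by Lemma 3. In analytic local coordinates,

$$f=q(x,s)+|r|^2 .$$

This is nonnegative. By Euler's identity it is invex, with the kernel $-(0,s/d,r/2)$ evaluated at $u$.

For an invertible matrix function $G(x)$, put $q^G(x,t)=q(x,G(x)t)$ and $\omega=dG\,G^{-1}$. With $s=Gt$ and $\sigma=G\tau$,

$$q^G_{tt}[\tau,\tau]=q_{ss}[\sigma,\sigma],\qquad q^G_{xt}[\xi,\tau]=\mathcal M[\xi,\sigma]+q_{ss}[\omega(\xi)s,\sigma],\tag{14}$$

where $\mathcal M[\xi,\sigma]=q_{xs}[\xi,\sigma]+q_s\,\omega(\xi)\sigma$. Differentiating (10) gives

$$\mathcal M[\xi,v_j]=\mu_j\,(dp_j+p_j\omega)(\xi)\,v_j\quad\text{at }s=s_j.\tag{15}$$

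*Sufficiency.* Let $u$ solve (9), and take $G=\operatorname{diag}(1,1,e^{u_i},1+x_k)$. Then (13) holds. By (15), $\mathcal M[\xi,\sigma]^2\le C|\xi|^2E_j$ for $|s|=1$ and every $j$. By (11) and homogeneity,

$$\mathcal M[\xi,\sigma]^2\le C|\xi|^2\,q\,q_{ss}[\sigma,\sigma].$$

Put $a_1=q^G_{tt}[\tau,\tau]^{1/2}$ and $a_2=|\xi|(q^G)^{1/2}$. From (14) and the Cauchy–Schwarz inequality,

$$|q^G_{xt}[\xi,\tau]|\le Ca_1a_2 .$$

Homogeneity and positivity give $|q^G_x|+|q^G_{xx}|\le Cq^G$. Euler's identity and Cauchy–Schwarz give $(q^G_t\tau)^2\le2q^Ga_1^2$.

Let $Z$ be a smooth map from the closed unit ball of $\mathbb R^l$ to $\mathbb R^l$. For small $\rho$, consider

$$e^{|y|^2/8}\,q^G(\rho Z(y),t)\qquad(|y|<1,\ t\in\mathbb R^N).\tag{16}$$

Its second derivative in the direction $(\xi,\tau)$ is at least

$$e^{|y|^2/8}\Big[a_1^2-\big(2^{-1/2}+C\rho\big)a_1a_2+\big(\tfrac14-C\rho\big)a_2^2\Big].$$

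This is nonnegative for small $\rho$, so (16) is convex. The admissible $\rho$ depend only on $q$, on $Z$, and on a $C^2$ bound for $u$ on a fixed ball. Taking $Z(y)=y$, the substitution

$$x=\rho y,\qquad s=e^{|y|^2/(8d)}G(\rho y)t$$

makes $f$ convex, and it is as smooth as $u$.

*Necessity.* Let $\Phi=(\Phi^x,\Phi^s,\Phi^r)$ be a $C^1$ diffeomorphism on a small ball, with $\Phi(0)=0$ and $f\circ\Phi$ quasiconvex. The zero set of $f\circ\Phi$ is convex and is a $C^1$ manifold of dimension $l$. It is therefore an open piece of a linear subspace. Choose linear coordinates $(y,\bar t)$ in which this subspace is $\bar t=0$. Then $\Phi(y,0)=(X(y),0,0)$, where $X$ is a local $C^1$ diffeomorphism.

As $\lambda\to0$, the function $\lambda^{-2}f(\Phi(y,\lambda\bar t))$ tends to $|R(y)\bar t|^2$, where $R(y)=\Phi^r_{\bar t}(y,0)$. The limit is quasiconvex, so its zero set is convex. Taking midpoints of $(y,2\bar t)$ and $(y',0)$ shows that $\ker R(y)\subset\ker R((y+y')/2)$. All these kernels have dimension $N$, so they coincide.

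Write $\bar t=(t,t')$, the common kernel being $t'=0$. The set $\Phi^r=0$ is then a graph on which $t'=o(|t|)$ for each fixed $y$. Define the invertible matrix $G$ by $G(X(y))=\Phi^s_t(y,0)$, and normalize $t$ so that $G(0)=I$. Put

$$\tilde q(y,t)=q^G(X(y),t).$$

At points $(y,\lambda t,o(\lambda))$ we have $f\circ\Phi\ge\lambda^d(\tilde q(y,t)+o(1))$, with equality on the graph. Apply quasiconvexity to two points of the graph and a convex combination of them, and let $\lambda\to0$. It follows that $\tilde q$ is quasiconvex.

For fixed $t\ne0$, the set $\{(y,\lambda):\lambda\ge0,\ \tilde q(y,\lambda t)\le1\}$ is convex. Hence $\tilde q(\cdot,t)^{-1/d}$ is concave. It is therefore locally Lipschitz and, by Alexandrov's theorem [9], has a second order expansion almost everywhere. The same is true of the coefficients of the polynomial $\tilde q(y,\cdot)$, since they are linear combinations of finitely many of its values.

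The map $(x,G)\mapsto(x,q(x,G\,\cdot))$ is an immersion. Indeed, a one-parameter linear group preserving $q(x,\cdot)$ preserves each null line $\mathbb Rv_j$. Since $q>0$ it fixes each $v_j$, and these include all the $e_i$. So, near $0$, $G(X(y))$ is a smooth function of $X(y)$ and the coefficients of $\tilde q(y,\cdot)$. Thus $G$ is Lipschitz near $0$. For almost every $y$, the function $\tilde q$ has a second order expansion at every $(y,t)$. Its $tt$ and mixed parts are given by (14), with $\xi=X'(y)\dot y$ for an increment $\dot y$.

By quasiconvexity, the quadratic part of this expansion is positive semidefinite on $\ker d\tilde q$. At $t=G^{-1}s_j$, the vector $(0,G^{-1}v_j)$ lies in that kernel and makes the quadratic part vanish, by (10). It is therefore orthogonal, for this quadratic form, to the whole kernel. Since $\tilde q_t\ne0$, the kernel contains vectors with every $y$-component. By (10) and (14), $\mathcal M[\xi,v_j]=0$ for all $\xi$.

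By (15), equations (13) hold almost everywhere. Thus $\omega$ is diagonal, $\omega_i=d\log G_{ii}$, and $u_i=\log(G_{ii}/G_{00})$ is a Lipschitz solution of (9). If $\Phi$ is $C^\infty$ or analytic, so is $u$. □

The necessity argument also applies when the variables $r$ are absent.

**THEOREM 5.** *Let $\mathcal A$ be a recursively enumerable set of natural numbers. There is a polynomial $F(\varepsilon,w)$ with rational coefficients, of degree four in $w$, with the following property. For all sufficiently large integers $a$, the function $f_a=F(1/a,\cdot)$ has a local minimum at $0$ and is invex near $0$, and:*

(i) *if $a\notin\mathcal A$, then $f_a$ is convexifiable at $0$ by an analytic map;*

(ii) *if $a\in\mathcal A$, then $f_a$ is not quasiconvex in any $C^1$ coordinates at $0$.*

*There is another such polynomial, of higher degree, for which $f_a$ is invex on the whole space and, in case* (i), *is globally convexifiable by an analytic map.*

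Proof. By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is an integer polynomial $P$ such that $a\in\mathcal A$ exactly when $P(a,\alpha_3,\dots,\alpha_n)=0$ has a solution in nonnegative integers. Put

$$P_a(\alpha)=P(\alpha_0,\alpha_3,\dots,\alpha_n)^2+(\alpha_0-a)^2+(\alpha_1-1)^2+(\alpha_2-1)^2=\sum_\beta c_\beta(a)\,\alpha_\beta .$$

Here $\beta$ runs over words in the letters $0,\dots,n$ of length at most $D=\deg P_a$, and $\alpha_\beta$ is the corresponding product. The $c_\beta$ are polynomials of degree at most two in $a$.

Following Denef and Lipshitz [8], we detect zeros of $P_a$ through the operator $P_a(z_0\partial_0,\dots,z_n\partial_n)$. It has to be expressed in the form (9). Let $x$ consist of the real and imaginary parts of $z\in\mathbb C^{n+1}$. Introduce complex unknowns $U_\beta$, $V_{\beta k}$, $W_{\beta k}$. For words $\beta$ of length less than $D$, impose

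$$dU_\beta=\sum_k\big(dU_{\beta k}-z_k\,dV_{\beta k}\big),\qquad dW_{\beta k}-2z_k\,dU_{\beta k}+z_k^2\,dV_{\beta k}=0\quad(k=0,\dots,n).\tag{17}$$

With $\varepsilon=1/a$ and $B=|1-\sum z_k|^2$, impose also

$$B\sum_\beta\varepsilon^2c_\beta(1/\varepsilon)\,d\operatorname{Re}U_\beta=\varepsilon^2\,dB.\tag{18}$$

The real and imaginary parts form a system (9) whose coefficients are rational polynomials in $(x,\varepsilon)$. Let

$$h=2\log\Big(1-\sum z_k\Big)=\sum_{\alpha\ne0}h_\alpha z^\alpha .$$

Every $h_\alpha$ is nonzero.

If $a\notin\mathcal A$, then $P_a(\alpha)\ge1$ for every multi-index $\alpha$. Put

$$U_\emptyset=\sum_{\alpha\ne0}\frac{h_\alpha z^\alpha}{P_a(\alpha)},\qquad V_{\beta k}=\partial_kU_\beta,\qquad U_{\beta k}=z_kV_{\beta k},\qquad W_{\beta k}=z_k^2V_{\beta k}.$$

These functions solve (17) and (18). They are analytic on a fixed ball, with $C^2$ bounds independent of $a$.

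Conversely, take a Lipschitz solution on a small polydisc. By (17),

$$d\big(W_{\beta k}-2z_kU_{\beta k}+z_k^2V_{\beta k}\big)=2\big(z_kV_{\beta k}-U_{\beta k}\big)\,dz_k .$$

The function in brackets on the left is thus holomorphic and depends only on $z_k$. Hence $U_{\beta k}=z_kV_{\beta k}+e_{\beta k}(z_k)$, with $e_{\beta k}$ holomorphic. The first equation of (17) becomes

$$dU_\beta=\sum_k\big(V_{\beta k}+e_{\beta k}'\big)\,dz_k .$$

So all the $U_\beta$ are holomorphic, and $U_{\beta k}-z_k\partial_kU_\beta$ depends only on $z_k$. If $\alpha$ has at least two nonzero entries, it follows that the coefficient of $z^\alpha$ in $U_\beta$ is $\alpha_\beta$ times its coefficient in $U_\emptyset$.

By (18), $\sum c_\beta U_\beta-h$ has constant real part, and so is constant. Therefore $P_a(\alpha)$ times the coefficient of $z^\alpha$ in $U_\emptyset$ equals $h_\alpha\ne0$. A zero of $P_a$ has $\alpha_1=\alpha_2=1$, so none exists. Hence $a\notin\mathcal A$.

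Now carry out the construction of Theorem 4, applying Lemma 2 with $(x,\varepsilon)$ as its first variable. Its estimates are uniform for small $\varepsilon$. Lemma 3 gives $F$. Fixing $\varepsilon=1/a$ in the proof of Theorem 4 gives (i) and (ii).

For the global statement, let $M$ be the degree of $q$ in $x$. For a small rational $\rho$, take instead the polynomial

$$f_a(w,s)=(1+|w|^2)^M\,q\Big(\frac{\rho w}{1+|w|^2},\,s\Big),$$

with $\varepsilon=1/a$ in the coefficients of $q$. It is nonnegative and homogeneous in $s$, and hence invex everywhere. Near $0$ it equals $q$ in analytic coordinates, so (ii) holds.

The substitution $w=y/(1-|y|^2)$ maps the open unit ball diffeomorphically onto $\mathbb R^l$. It turns $w/(1+|w|^2)$ into

$$Z(y)=\frac{(1-|y|^2)\,y}{(1-|y|^2)^2+|y|^2},$$

which is analytic on the closed ball. If $a\notin\mathcal A$, put

$$s=\big(e^{|y|^2/8}(1+|w|^2)^{-M}\big)^{1/d}\,G(\rho Z(y))\,t .$$

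Then $f_a$ becomes the convex function (16). The bounds on the solution are independent of $a$, so one $\rho$ serves for all $a$. □

Take $\mathcal A$ nonrecursive. Then no algorithm decides local convexifiability of quartics, even in one fixed dimension, and Theorem 3 fails without coercivity in the case of coordinates. The locally convexifiable quartics are not even recursively enumerable, so no effective hierarchy of certificates finds them all.

Taking $\mathcal A$ to be the even numbers shows that, in some dimension, no finite Boolean combination of polynomial inequalities in the derivatives at $0$ characterizes them. Statement (ii) concerns only sublevel sets. It therefore persists if $f_a$ is composed with a strictly increasing function, as in the transformed problem (8) of [6].

## 4. Examples

**A convex leading form is not enough.** The function $f=x^6+y^6+x^3y^4$ satisfies (6) with $\nu=5$. It has a strict minimum at $0$ and is invex near $0$. Along the curve $(x,y)=(-\tau^4/2,\tau^3)$, the $xx$ entry of $H_Qf$, for any smooth $Q$, is

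$$b\,\tau^{15}-\tfrac98\tau^{16}+O(\tau^{18})$$

for some constant $b$. This is negative for small $\tau$ of a suitable sign. So $f$ fails both tests of Theorem 2. The example is a real counterpart of the nonconvexifiable domain of Kohn and Nirenberg [14].

**The degree bound is sharp up to a factor of about two.** For $k\ge2$, let $f=(y-x^k)^2+x^{2k+2}$. This is convexifiable, and $\nu=2k+1$. Suppose that $f=h\circ\phi$, with $h$ convex and $\deg\phi<k$. Normalize so that $\phi(0)=0$ and $\phi'(0)=I$.

Then $\phi$ maps the curve $y=x^k$ to a curve $Y=g(X)$, where $g$ vanishes to some order $j$ with $2\le j\le k$. On this curve $h=O(X^{2k+2})$, while $h\ge c(Y-g(X))^2$ near $0$. At the midpoint of $0$ and $(X,g(X))$ we get $h\ge c'X^{2j}$, which contradicts convexity. So degree at least $(\nu-1)/2$ is needed.

**Smooth coordinates, but no analytic ones.** Take (17) for the empty word, with real unknowns and two real variables $x_1,x_2$ in place of the $z_k$. Add the equation $dW_1-dU=d(x_1x_2)$. As in the proof of Theorem 5, any smooth solution has $W_1-x_1^2\partial_1U$ independent of $x_2$. So $\gamma(x)=\partial_2U(x,0)$ solves Euler's equation

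$$x^2\gamma'-\gamma=x.$$

Its only formal solution, $-\sum_{k\ge1}(k-1)!\,x^k$, diverges. But

$$\gamma(x)=-\operatorname{Re}\int_0^{\infty e^{i\pi/4}}\frac{xe^{-t}}{1-xt}\,dt$$

is a $C^\infty$ solution, and $U=x_2\gamma(x_1)$ then yields a solution of the system. By Theorem 4, some quartic is convex in $C^\infty$ local coordinates and in no analytic ones. By Theorem 2, this cannot happen at an isolated minimum.

**Degree four is least.** Let $f$ have degree at most three. If $f'(0)\ne0$, then $f$ can itself be used as a coordinate. If $f'(0)=0$, convexifiability requires a local minimum; assume this, and let $f(0)=0$.

Split the variables as $(y,z)$, with $z$ in the kernel of $f''(0)$. Considering $f(0,z)$ and $f(\lambda^2y,\lambda z)$ shows that no term has degree less than two in $y$ (compare [2]). Thus $f=y^TA(y,z)y$, with $A$ affine and $A(0)$ positive definite. The chart $(A^{1/2}y,z)$ makes $f$ convex. So the local question is decidable for cubics.

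**Making all the functions in (2) convex at once.** Let $f_a$ be the quartic of Theorem 5, and let $x$ be the variables of its Pfaffian system. Consider the problem

$$\text{Minimize } f_a-\sum_kx_k\ \text{ subject to }\ x_k\le0\quad(k=1,\dots,l).$$

The origin is a strict local minimum, with independent constraint gradients and all multipliers equal to $1$. By Theorem 1, the feasible set and the objective can always be made convex near it.

Now ask that the objective and the given constraint *functions* all be convex in one chart. Their sum $f_a$ must then be convex, so $a\notin\mathcal A$. Conversely, if $a\notin\mathcal A$, the chart constructed for Theorem 4 leaves $x$ linear and makes all of them convex. Thus the vector form of the question, corresponding to Craven's $K$-invex functions, is undecidable even at regular strict local minima.
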